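\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{E}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Why is Parity Hard in Noisy Short-Range Sensor Networks?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the following theorem of Dutta, Kanoria, Manjunath and Radhakrishnan (SODA 08). Suppose $N$ sensors, each holding one bit, are scattered at random in the unit square and broadcast in a fixed order, with constant noise, over a range of at most $N^{-\beta}$ for some constant $\beta>0$. Then, for almost all placements, computing the parity of the bits with any constant error below $1/2$ takes $\Omega(N\log\log N)$ transmissions.

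The original proof and its simplification by Dutta and Radhakrishnan (FOCS 08) both convert the protocol into a noisy decision tree and then appeal to a lower bound of Goyal, Kindler and Saks (FOCS 05). Our proof needs neither decision trees nor that lower bound. We record the protocol on a blackboard and estimate how the probability of the record changes when one input bit is flipped. The only results we quote are Pinsker's inequality, the superadditivity of mutual information and Tur\'an's theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The sensors of a wireless network must often compute a function of data that none of them sees in full. Their messages are corrupted by noise, and to save power each message is sent only a short distance. A basic question is how many transmissions these two handicaps force on them.

The standard model places $N$ sensors at random in the unit square and gives each of them one bit. Such a network becomes connected when the range reaches order $\sqrt{(\log N)/N}$~\cite{GK98}. Ying, Srikant and Dullerud~\cite{YSD06} showed that, with a range of this order, $O(N\log\log N)$ transmissions are enough to add up the bits. Dutta, Kanoria, Manjunath and Radhakrishnan~\cite{DKMR} proved that this many are needed even to find the parity of the sum. The purpose of this paper is to give a simpler proof of their theorem. We begin by recalling their model.

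\begin{definition}[Noisy network and protocol]
\label{def:protocol}
A network is an undirected graph on a set $V$ of $N$ sensors.
\begin{description}
\item[Noise:] An $\epsilon$-noisy copy of a bit $c$ is $c\oplus\eta$, where $\eta$ is a random bit with $\Pr[\eta=1]=\epsilon$. Under $\epsilon$-noise, whenever a sensor transmits a bit, each of its neighbors gets an $\epsilon$-noisy copy. The noise is independent across receivers and transmissions.
\item[Input:] The input is a string $x\in\{0,1\}^V$, of which sensor $v$ knows the bit $x_v$.
\item[Protocol:] A protocol with $T$ transmissions has a sequence of senders $v_1,\ldots,v_T$ that is fixed in advance. At step $t$, sensor $v_t$ transmits one bit, computed from its input bit, the bits it has received so far, and possibly random coins. The output is the bit transmitted by the last sender $v^*=v_T$.
\item[Error:] A $\delta$-error protocol for parity outputs $\bigoplus_{v}x_v$ with probability at least $1-\delta$ on every input $x$.
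\end{description}
\end{definition}

\begin{definition}[Random planar network]
The network $\cN(N,R)$ is formed by placing $N$ sensors independently and uniformly in $[0,1]^2$, and joining two of them when their Euclidean distance is less than $R$.
\end{definition}

\begin{theorem}[Lower bound for parity~\cite{DKMR}]
\label{thm:main}
Fix $\beta>0$, $\delta<\frac12$ and $\epsilon\in(0,1)$, and let $R\le N^{-\beta}$. With probability $1-o(1)$, the network $\cN(N,R)$ is such that every $\delta$-error protocol for parity under $\epsilon$-noise makes $\Omega(N\log\log N)$ transmissions.
\end{theorem}

\begin{remark}
Throughout, let $\lambda=1/\min\{\epsilon,1-\epsilon\}\ge 2$. The bound we obtain is $T\ge N(\ln\ln N-O(1))/(18\ln\lambda)$, where the $O(1)$ term depends only on $\beta$ and $\delta$.
\end{remark}

\subsection{Related work}

When every sensor hears every other, Gallager~\cite{Gal88} showed that one sensor can learn the entire input after $O(N\log\log N)$ transmissions. Goyal, Kindler and Saks~\cite{GKS} proved this optimal. They reduced protocols to \emph{generalized noisy decision trees}, and bounded the depth of these trees by information-theoretic and Fourier methods. They also showed that on the complete graph, with noise exactly $\epsilon<\frac12$, parity needs only $O(N)$ transmissions. So Theorem~\ref{thm:main} cannot hold without some limit on the range.

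The proof in~\cite{DKMR} cuts the network into clusters and passes through two intermediate kinds of protocol to a decision tree. It then reorders the tree until each cluster is read only once, proves a product rule for such trees, and applies the depth bound of~\cite{GKS} to each cluster.

The simplest earlier proof we know is that of Dutta and Radhakrishnan~\cite{DR}. They replace the reordering and the product rule by a simulation of the tree with a sampling algorithm, which also lets them treat majority. Their starting point~\cite[Proposition 8]{DR} is taken from the arguments of~\cite{DKMR}, so it still rests on the clusters, the translation to trees and the depth bound of~\cite{GKS}. Of this machinery, we keep only the first step of the translation, and we prove it in full.

\subsection{Techniques}

Our proof has a geometric part and a probabilistic part. The geometric part says that any half of the sensors contains $k=N^{\Omega(1)}$ sensors no two of which have a common neighbor.

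In the probabilistic part the input is uniformly random. We let each sender write on a public blackboard the two bits it would send on input $0$ and on input $1$. The board then holds $2T$ bits, and it depends on the input only through noisy copies held by the receivers. The probability of any particular board is a product with one factor for each receiver. We use this product twice.

First, flipping the input of a sensor $v$ changes one factor for each neighbor of $v$. There may be polynomially many neighbors, but the first-order changes have mean zero. The second-order changes are bounded in terms of the information that the board carries about the noise, and there are only $2T$ bits of information to share among all the sensors. As a result, someone who sees the board and all the other inputs can typically guess the bit of $v$ only at odds $\exp(\exp(O(T/N)))$.

Second, the inputs of $k$ sensors without common neighbors remain independent given the board and the other inputs. To guess their parity, one must therefore know most of them at odds of order $k$ or better. Comparing the two estimates gives $T/N=\Omega(\log\log k)$.

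Several of these ideas are borrowed. Announcing both possible bits is a device of~\cite{GKS} that is also used in~\cite{DKMR}, and comparing an input with its one-bit flips through likelihood ratios also goes back to~\cite{GKS}. Multiplying the biases of distant parts of the network is the plan of~\cite{DKMR}. The product formula is the rectangle property of communication protocols~\cite{BJKS04}; a version for trees appears in~\cite{DR}.

Our estimate for one flipped bit follows a method from distributed statistical estimation, where bounded likelihood ratios are combined with superadditivity of information~\cite{ZDJW13,BGMNW16,HOW18}. It is closest to the distributed data processing inequality of Braverman, Garg, Ma, Nguyen and Woodruff~\cite{BGMNW16}. That inequality bounds a Hellinger distance, so it says nothing once its right side exceeds $1$. We need a bound that remains useful up to order $\log N$, and so we work with the logarithm of the likelihood ratio. Our contribution is to show that such an estimate can be applied to the whole network at once, and that the theorem then follows in a few lines.

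\subsection{Organization of the paper}

Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:lb} states four lemmas and deduces Theorem~\ref{thm:main} from them. The geometric lemma is proved in Section~\ref{sec:geometry}, and the other three in Sections~\ref{sec:translation} and~\ref{sec:analysis}. Section~\ref{sec:conclusions} has some closing comments.

\section{Preliminaries}
\label{sec:prelims}

We write $\Gamma(v)$ for the set of neighbors of $v$, and $x^v$ for the input $x$ with the bit of $v$ flipped. A set of sensors is \emph{separated} if no two of its members have a common neighbor.

Information is measured with natural logarithms. The relative entropy of two distributions on a finite set is $D(Q\|P)=\sum_z Q(z)\ln(Q(z)/P(z))$. The conditional mutual information $I(Z;B\mid X)$ is the expected value of $D(Q\|P)$, where $Q$ is the distribution of $Z$ given $(X,B)$ and $P$ is its distribution given $X$. We use three textbook facts; see~\cite{CT06} for the first two and~\cite{AS16} for the third.
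\begin{description}
\item[Pinsker's inequality:] If $f$ takes values in $[0,M]$, then $(\E_Q f-\E_P f)^2\le \frac12 M^2 D(Q\|P)$.
\item[Superadditivity:] If $Z_1,\ldots,Z_m$ are independent given $X$, and $B$ takes at most $K$ values, then $\sum_i I(Z_i;B\mid X)\le I(Z_1,\ldots,Z_m;B\mid X)\le\ln K$.
\item[Tur\'an's theorem:] A graph with $n$ vertices and $m$ edges has an independent set of size at least $n/(1+2m/n)$.
\end{description}

The next two definitions refer to a given network and protocol. Let $d_v$ be the number of transmissions made by $v$, so that $\sum_v d_v=T$.

\begin{definition}[Noisy copies of the input]
Let $X$ be uniform on $\{0,1\}^V$. For each sensor $v$ and each $w\in\Gamma(v)$, let $Y_{vw}$ be a string of $d_v$ $\epsilon$-noisy copies of $X_v$. All the noise bits are independent of each other and of $X$. Let $Y_w=(Y_{vw}:v\in\Gamma(w))$ and $Y=(Y_w:w\in V)$.
\end{definition}

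\begin{definition}[Transcript]
\label{def:transcript}
A transcript is a function $B$ of $Y$ such that, for each of its values $b$, there are sets $C_{w,b}$ with
\[ B=b \iff Y_w\in C_{w,b}\ \text{ for all } w\in V. \]
\end{definition}

Since the $Y_w$ are independent given $X$, a transcript satisfies
\begin{equation}
\label{eq:product}
p(b\mid x):=\Pr[B=b\mid X=x]=\prod_{w\in V}\Pr[Y_w\in C_{w,b}\mid X=x].
\end{equation}
The factor for $w$ depends on $x$ only through the bits of the neighbors of $w$. Every value of $Y$ is possible under every input, so $p(b\mid x)>0$ for all $x$ and all values $b$ of $B$. For each sensor $v$, define the random variable $L_v$ and the number $J_v$ by
\[ L_v=\frac{p(B\mid X^v)}{p(B\mid X)},\qquad J_v=\sum_{w\in\Gamma(v)} I(Y_{vw};B\mid X). \]

\section{Lower bound for parity}
\label{sec:lb}

\subsection{First part of the proof}

We need just one property of the random placement.

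\begin{lemma}[Separated sets]
\label{lem:geometry}
Let $R\le N^{-\beta}$, where $\beta\in(0,1]$ is fixed. With probability $1-o(1)$, every set of at least $N/2$ sensors of $\cN(N,R)$ has a separated subset of size at least $N^\beta/10$.
\end{lemma}

\subsection{Second part of the proof}

The remaining lemmas hold for every network and every $\epsilon\in(0,1)$. We first replace the protocol by a short transcript.

\begin{lemma}[From protocols to transcripts]
\label{lem:translation}
For every $\delta$-error protocol for parity with $T$ transmissions, there is a transcript $B$ with at most $4^T$ values such that some function of $(B,X_{v^*})$ equals $\bigoplus_v X_v$ with probability at least $1-\delta$.
\end{lemma}

We then bound the quantities $\E|\ln L_v|$ from above and from below.

\begin{lemma}[Flipping one input]
\label{lem:upper}
For every transcript and every sensor $v$,
\[ \E|\ln L_v|\le 1+\lambda^{3d_v}J_v. \]
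\end{lemma}

\begin{lemma}[Parity needs large odds]
\label{lem:lower}
Let $B$ be a transcript and let $S$ be a separated set of $k\ge1$ sensors. If some function of $B$ and $(X_u:u\notin S)$ equals $\bigoplus_v X_v$ with probability at least $1-\delta$, then
\[ (1-2\delta)\ln k\le 1+\frac1k\sum_{v\in S}\E|\ln L_v|. \]
\end{lemma}

\subsection{Putting the two parts together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Decreasing $\beta$ only weakens the hypothesis, so assume $\beta\le1$. Let $N$ be large, and fix a network with the property in Lemma~\ref{lem:geometry}. Given a $\delta$-error protocol with $T$ transmissions, take $B$ from Lemma~\ref{lem:translation}.

The strings $Y_{vw}$ are independent given $X$, so superadditivity gives $\sum_v J_v\le T\ln4\le 2T$. Hence $\sum_v(d_v+J_v)\le 3T$, and at least $N/2$ sensors satisfy $d_v+J_v\le 6T/N$. Call these sensors \emph{light}. Since $J_v\le 2^{J_v}\le\lambda^{3J_v}$, Lemma~\ref{lem:upper} gives
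\begin{equation}
\label{eq:light}
\E|\ln L_v|\le 1+\lambda^{18T/N}\qquad\text{for every light } v.
\end{equation}
By Lemma~\ref{lem:geometry}, there is a separated set $S$ of $k\ge N^\beta/10-1$ light sensors with $v^*\notin S$. Lemma~\ref{lem:lower} applies to $S$ and yields
\[ (1-2\delta)\ln\left(N^\beta/10-1\right)\le 2+\lambda^{18T/N}. \]
Therefore $(18T/N)\ln\lambda\ge\ln\ln N-O(1)$.
\end{proof}

\section{Separated sets in random planar networks}
\label{sec:geometry}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Call two sensors \emph{close} if their distance is less than $2R$. Sensors with a common neighbor are close. The expected number of close pairs is at most $\binom N2\cdot4\pi R^2\le 2\pi N^{2-2\beta}$. By Markov's inequality, with probability at least $1-2\pi N^{-\beta}$ there are at most $N^{2-\beta}$ close pairs. In that case, by Tur\'an's theorem, any set of at least $N/2$ sensors has a subset with no close pair whose size is at least
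\[ \frac{N/2}{1+4N^{1-\beta}}\ge\frac{N^\beta}{10}. \qedhere \]
\end{proof}

\section{Translation from protocols to transcripts}
\label{sec:translation}

\begin{proof}[Proof of Lemma~\ref{lem:translation}]
We simulate the protocol on input $X$ using a noiseless blackboard that everyone can read. Each sensor $w$ is given $Y_w$, but not $X_w$, and keeps a list of the bits it has ``received''. Step $t$, with sender $v=v_t$, is simulated as follows.
\begin{enumerate}
\item Using its list, $v$ computes the bits $B_t(0)$ and $B_t(1)$ that it would transmit if its input were $0$ and $1$ respectively. It writes both on the board.
\item Each $w\in\Gamma(v)$ takes the next unused bit $y$ of $Y_{vw}$. If $B_t(0)\ne B_t(1)$, it adds $B_t(y)$ to its list. Otherwise it uses a fresh private coin to add an $\epsilon$-noisy copy of $B_t(0)$.
\end{enumerate}
When $B_t(0)\neq B_t(1)$, we have $B_t(X_v\oplus\eta)=B_t(X_v)\oplus\eta$. So in both cases, given $X$ and the past, the neighbors get independent $\epsilon$-noisy copies of $B_t(X_v)$, which is the bit that $v$ should transmit. By induction on $t$, the simulated run has the same distribution as a real run. In particular, $B_T(X_{v^*})=\bigoplus_v X_v$ with probability at least $1-\delta$.

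The coins of the protocol and of the simulation are independent of $(X,Y)$. Fix them so that this probability remains at least $1-\delta$. The board $B=(B_1,\ldots,B_T)$ is now a function of $Y$ with at most $4^T$ values, and $B_t=F_t(B_1,\ldots,B_{t-1},Y_{v_t})$ for some function $F_t$. Thus $B=b$ exactly when $F_t(b_1,\ldots,b_{t-1},Y_{v_t})=b_t$ for all $t$. Grouping these conditions by sender gives the sets $C_{w,b}$ of Definition~\ref{def:transcript}.
\end{proof}

\section{Analysis of transcripts}
\label{sec:analysis}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $M=\lambda^{d_v}$, and let $\mu_c$ be the distribution of $d_v$ independent $\epsilon$-noisy copies of the bit $c$. For $w\in\Gamma(v)$, put
\[ \ell_w=\frac{\mu_{1-X_v}(Y_{vw})}{\mu_{X_v}(Y_{vw})},\qquad r_w=\E[\ell_w\mid X,B]. \]
Then $\ell_w\in[1/M,M]$ and $\E[\ell_w\mid X]=1$. Consequently $r_w\ge 1/M$ and $\E r_w=1$.

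Flipping $x_v$ affects only the factors of~\eqref{eq:product} with $w\in\Gamma(v)$. It multiplies such a factor by
\[ \frac{\Pr[Y_w\in C_{w,b}\mid X=x^v]}{\Pr[Y_w\in C_{w,b}\mid X=x]}
=\E[\ell_w\mid X=x,\ Y_w\in C_{w,b}]=\E[\ell_w\mid X=x,\ B=b]. \]
The first equality holds because the flip multiplies the probability of each value of $Y_w$ by $\ell_w$. The second holds because, given $X$, the other conditions that define the event $B=b$ are independent of $Y_w$. Hence $L_v=\prod_{w\in\Gamma(v)}r_w$.

For $r\ge 1/M$ we have
\[ \ln\frac1r\le\frac1r-1=(1-r)+\frac{(1-r)^2}{r}\le(1-r)+M(1-r)^2. \]
Put $r=r_w$ and take expectations. The linear term vanishes, leaving
\[ \E\ln\frac1{r_w}\le M\,\E\Big[\big(\E[\ell_w\mid X]-\E[\ell_w\mid X,B]\big)^2\Big]\le M^3\,I(Y_{vw};B\mid X). \]
In the last step we applied Pinsker's inequality for each value of $(X,B)$; once $X$ is fixed, $\ell_w$ is a function of $Y_{vw}$ with values in $[0,M]$. Summing over $w$ gives $\E\ln(1/L_v)\le M^3J_v$.

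Finally, $|\ln L|\le\ln(1/L)+L$ for all $L>0$, since $2\ln L\le L$. The lemma follows because $\E L_v=2^{-N}\sum_{x,b}p(b\mid x^v)=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $a_v=\min\{L_v,1/L_v\}$ and $s=\sum_{v\in S}a_v$. For each $v$ we have $\ln k=|\ln L_v|+\ln(ka_v)\le|\ln L_v|+ka_v$. Averaging over $S$ gives
\begin{equation}
\label{eq:average}
\ln k\le s+\frac1k\sum_{v\in S}|\ln L_v|.
\end{equation}

Now condition on $B$ and $(X_u:u\notin S)$. As $X$ is uniform, the conditional distribution of the bits in $S$ is proportional to the product~\eqref{eq:product}. As $S$ is separated, each factor involves at most one of these bits. So the bits are conditionally independent.

For $v\in S$, the conditional probabilities of the two values of the bit of $v$ are in the ratio $1:L_v$. They therefore differ by $(1-a_v)/(1+a_v)\le e^{-a_v}$. By independence, the conditional probabilities of the two values of the parity differ by
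\[ A=\prod_{v\in S}\frac{1-a_v}{1+a_v}\le e^{-s}. \]
No guess is right with conditional probability more than $(1+A)/2$, so $\E A\ge1-2\delta$. Multiply~\eqref{eq:average} by $A$, use $A\le1$ and $As\le se^{-s}\le1$, and take expectations.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[Collecting all the bits]
\label{rem:gks}
The same estimates reprove the theorem of~\cite{GKS} that Gallager's protocol is optimal. On any network, suppose that the last $N$ transmissions are made by $v^*$ and spell out the input with probability at least $1-\delta$, for a fixed $\delta<1$. The simulation of Section~\ref{sec:translation}, with the coins fixed so as to preserve this guarantee, makes the announced string a function $\hat X$ of $(B,X_{v^*})$.

Let $S$ consist of all light sensors other than $v^*$, and let $A$ now be the indicator of $\hat X=X$. For $v\in S$, the substitution $x\mapsto x^v$ shows that $\E[AL_v]=\Pr[\hat X=X^v]$. These events are disjoint, so $\E[As]\le1$. Inequality~\eqref{eq:average} does not require $S$ to be separated. Multiplying it by $A$ and using~\eqref{eq:light} gives $(1-\delta)\ln(N/2-1)\le2+\lambda^{18T/N}$, so $T=\Omega(N\log\log N)$.
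\end{remark}

\section{Conclusions}
\label{sec:conclusions}

We have derived the lower bound of~\cite{DKMR} from two uses of the product formula~\eqref{eq:product}. The placement of the sensors entered only through Lemma~\ref{lem:geometry}. In a graph of maximum degree $\Delta$, a greedy choice finds a separated set of size at least $N/(2\Delta^2+2)$ inside any half of the sensors. So the $\Omega(N\log\log N)$ bound for parity also holds on every network with $\Delta\le N^{1/2-\gamma}$, for fixed $\gamma>0$.

Lemma~\ref{lem:upper} does not depend on the function being computed, as Remark~\ref{rem:gks} illustrates. Lemma~\ref{lem:lower}, however, uses the fact that biases multiply under parity. Our argument therefore does not by itself give the lower bound of~\cite{DR} for majority, and it would be interesting to have an equally short proof of that result.

\end{document}
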